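# Global Order 2 Convergence of a Surrogate Evolutionary Algorithm, and the Optimal Cost of Reaching It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auger, Schoenauer and Teytaud proved that a memetic algorithm with quadratic surrogates converges almost surely with order 3/2, provided that the fitness has a Lipschitz Hessian and nondegenerate global minimizers. We replace this asymptotic statement by a finite bound that needs no nondegeneracy. A deterministic algorithm reaches and certifies accuracy $\varepsilon$ at a cost given by a covering number of the landscape plus one doubly logarithmic term per competitive basin. Up to boundary terms and factors depending only on the dimension, this cost is optimal for every landscape, even among randomized algorithms that know the landscape up to a small deformation. A parameter-free version converges on every run with order 2, which is the best possible order, after an explicitly bounded number of generations. Under a random linear perturbation of size $s$, the expected cost is $O(s^{-d/3}+\log\log(1/\varepsilon))$.

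## Categories and Subject Descriptors

G.1.6 [**Numerical Analysis**]: Global optimization; F.2.1 [**Analysis of Algorithms and Problem Complexity**]

## 1. INTRODUCTION

A global optimizer spends evaluations on two tasks: deciding which basins may contain the optimum, and descending into those basins. Auger, Schoenauer and Teytaud [2] combined random sampling for the first task with quadratic surrogates for the second. They obtained almost sure convergence with order 3/2. Their theorem does not say when the fast phase begins, and it does not cover degenerate minimizers. They also left open the best possible balance between the two tasks.

Each task has been studied on its own. Locally, Newton's method with finite differences has order 2 [7]. A $\log\log(1/\varepsilon)$ lower bound is known for deterministic second-order methods on strongly convex functions in high dimension [1]. Globally, the cost of certified optimization of a given Lipschitz function was studied by Hansen, Jaumard and Lu [10]. It was determined up to a logarithm by Bachoc, Cesari and Gerchinovitz [3], and up to constants by Zhao [16]. That cost is always at least of order $\log(1/\varepsilon)$, so it never describes superlinear convergence. Higher smoothness is exploited through local polynomial models in [14, 15], with a focus on noisy evaluations.

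The closest algorithms are the branch-and-bound methods for Lipschitz Hessians of Fowkes, Gould and Farmer [9] and of Dym [8]. Dym runs Newton iterations inside the cubes, with exact derivatives. He obtains finite termination on nondegenerate problems when the Newton limits are taken as exact. We know of no matching bounds on the number of evaluations that hold function by function in this class.

This paper proves such bounds. Let $L$ bound the Lipschitz constant of the Hessian, and put $\rho(x)=((f(x)-\min f+\varepsilon)/L)^{1/3}$. Let $\tau$ be the least number of points needed to come within $\rho(x)$ of every $x$ in the search box. In a sense made precise by Theorems 2 and 3, the optimal cost is of the order of

$$\tau+\sum_z\log\log\frac{\mu_z}{L\rho(z)} .$$

Here $z$ ranges over the local minimizers whose term is positive, and $\mu_z$ is the smallest Hessian eigenvalue at $z$. The first term measures exploration and the second exploitation. Two further results follow.

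- Under the hypotheses of [2] on $f$, and with no more evaluations per generation, the order 3/2 becomes 2. Convergence holds on every run, the start of the fast phase is bounded, and no fixed population size allows a higher order (Theorem 4).
- After a random linear perturbation, the expected exploration cost is bounded independently of $\varepsilon$, with no nondegeneracy assumption (Theorem 5).

The components of the algorithm are classical: optimistic selection [12], Newton iterations inside branch and bound [8], and one local search per basin [13]. Hiding a dent where an algorithm has not looked is also standard [3, 16]. The main new steps are a count of the explored cubes that loses no logarithm, and a lower bound that adds up over basins.

As in [2], the results are theoretical. Evaluations and arithmetic are exact, only evaluations are counted, and the constants grow quickly with the dimension.

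Section 2 proves the counting lemma. Section 3 treats the local algorithm. Section 4 presents the global algorithms and the main results, and Section 5 contains the deferred proofs. Section 6 discusses what remains open.

## Notations and definitions

**Notations.** The dimension is $d$, and $D=(d+1)(d+2)/2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $B(x,r)$ for closed balls. The letter $C$ denotes constants that depend only on $d$. We set

$$\Omega=[0,1]^d,\qquad \Omega^+=[-2,3]^d,\qquad \operatorname{LL}(t)=\log_2\log_2\max(t,2).$$

Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ with $\chi(x)=1$ for $|x|\le1/2$ and $\chi(x)=0$ for $|x|\ge1$. It can be chosen so that its first three derivatives are bounded by an absolute constant $\beta\ge1$. Put $\Lambda=1+16\beta$.

**The objective function.** $\mathcal F(L)$ is the class of $C^2$ functions on $\mathbb R^d$ whose Hessian is $L$-Lipschitz. The regularity assumed in [2] is that $f$ is within $O(\sigma^3)$ of a quadratic polynomial on every ball of radius $\sigma$, uniformly over balls. By Campanato's characterization [4], this holds exactly when $f\in\mathcal F(L)$ for some $L$. We use this fact only to compare hypotheses.

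Let $f^*=\inf_{\mathbb R^d}f$. Let $Z$ be the set of critical points with positive definite Hessian. For $z\in Z$ put

$$\mu_z=\lambda_{\min}(\nabla^2f(z)),\qquad r_z=\min(1,\mu_z/L),\qquad W_z=B(z,r_z).$$

We call $W_z$ the *well* of $z$. If $f\in\mathcal F(L')$ and $z'\ne z$ is a critical point, Taylor's formula for the gradient gives $\mu_z|z'-z|\le L'|z'-z|^2/2$. Therefore

$$|z'-z|\ge2\mu_z/L'. \tag{1}$$

In particular, the wells of a function in $\mathcal F(L)$ have disjoint interiors.

**The complexity of a landscape.** For $\varepsilon>0$ define

$$\rho(x)=\Big(\frac{f(x)-f^*+\varepsilon}{L}\Big)^{1/3},\qquad \ell(z)=\operatorname{LL}\Big(\frac{r_z}{\rho(z)}\Big).$$

For a cube $U$, let $\tau(U)$ be the least cardinality of a set $S\subset\mathbb R^d$ such that $\operatorname{dist}(x,S)\le\rho(x)$ for all $x\in U$. Put

$$N(U)=\tau(U)+\sum_{z\in Z,\ W_z\subset U}\ell(z).$$

These quantities are unchanged when $f,\varepsilon,L$ are multiplied by a common factor. We may therefore take $L=1$ in proofs.

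**Algorithms.** An algorithm may be randomized and may evaluate anywhere in $\mathbb R^d$. Its *cost* is the number of evaluations, with the output point counted as one. It is *reliable* if, for every $g\in\mathcal F(\Lambda L)$, with probability at least $9/10$ it stops and returns $\hat x$ with $g(\hat x)\le\min_\Omega g+\varepsilon$. The factor $\Lambda$ is a margin between the true and the assumed smoothness. The Lipschitz lower bounds [3, 16] also use a margin.

## 2. FROM A COVERING NUMBER TO A BOUND ON EXPLORATION

A *cell* is a closed dyadic subcube of $\Omega$. We describe it by its centre $x$ and its half-diagonal $\sigma$. Fix $\kappa\ge1$. A cell is *flat* if it contains a point $y$ with

$$\rho(y)^3\le4\kappa\sigma^3,\qquad \lambda_{\min}(\nabla^2f(y))\le9\kappa L\sigma. \tag{2}$$

Apart from a bounded number of large cells, the global algorithm will split only flat cells. The following lemma counts them over all scales at once.

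**Lemma 1.** *Let $f\in\mathcal F(L)$ be bounded below. Let $S$ be a finite set with $\operatorname{dist}(w,S)\le\frac54\rho(w)$ for all $w\in\Omega^+$. Then there are at most $C(d,\kappa)|S|$ flat cells.*

PROOF. Take $L=1$. For a flat cell put $t=200\kappa\sigma$. At most $C(d,\kappa)$ cells have $t>1$, so we may assume $t\le1$.

We first find two separated points of $S$ near the cell. Let $u$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2f(y)$, with sign chosen so that $\nabla f(y)\cdot u\le0$. The point $y'=y+tu$ lies in $\Omega^+$. By (2) and Taylor's formula,

$$\rho(y)\le0.01\,t,\qquad \rho(y')^3\le4\kappa\sigma^3+\tfrac92\kappa\sigma t^2+\tfrac16t^3\le(0.6\,t)^3 .$$

So $S$ has a point within $0.0125\,t$ of $y$ and a point within $0.75\,t$ of $y'$. These two points lie in $B(x,2t)$ and are at least $t/5\ge\sigma$ apart.

We now charge the cell to a point of $S$, using the farthest-point ordering familiar from net hierarchies [11]. Order $S$ as $p_1,p_2,\dots$ so that each $p_i$ is farthest from $\{p_1,\dots,p_{i-1}\}$. Call this distance $\delta_i$, with $\delta_1=\infty$. The sequence $(\delta_i)$ is nonincreasing, and every point of $S$ is within $\sigma/3$ of $S'=\{p_i:\delta_i>\sigma/3\}$.

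The two points found above therefore have distinct nearest points $p_i,p_j$ in $S'$, say with $i<j$. Both lie in $B(x,3t)$, so

$$\sigma/3<\delta_j\le6t=1200\kappa\sigma,\qquad |x-p_j|\le600\kappa\sigma .$$

Charge the cell to $p_j$. For a given $p_j$, the first relation allows boundedly many cell sizes. The second allows boundedly many cells of each size. □

## 3. A LOCAL ALGORITHM WITH ORDER 2

Fix a set $A\subset B(0,1)$ of $D$ points that contains $0$ and on which quadratic interpolation is unique. The points $0$, $\pm e_i$ and $(e_i+e_j)/2$ for $i<j$ form such a set. The surrogate $q_{x,\sigma}$ is the polynomial of degree at most 2 that interpolates $f$ on $x+\sigma A$.

**Lemma 2.** *There is $\kappa\ge\Lambda$, depending only on $d$, such that for $f\in\mathcal F(\Lambda L)$ and $q=q_{x,\sigma}$ the following hold on $B(x,4\sigma)$:*

$$|f-q|\le\kappa L\sigma^3,\qquad|\nabla f-\nabla q|\le\kappa L\sigma^2,\qquad\|\nabla^2f-\nabla^2q\|\le\kappa L\sigma .$$

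The proof is in Section 5.1. From now on $\kappa$ has this value. A pair $(x,\sigma)$ is *ready* if

$$\sigma\le\tfrac13,\qquad\nabla^2q_{x,\sigma}\succeq8\kappa L\sigma I,\qquad\operatorname*{argmin}_{\mathbb R^d}q_{x,\sigma}\in B(x,2\sigma).$$

Readiness can be checked from the sampled values.

ALGORITHM 1 (LOCAL ALGORITHM).

1. Start from a ready pair $(x_0,\sigma_0)=(x,\sigma)$.
2. For $k\ge0$, let $x_{k+1}$ minimize $q_{x_k,\sigma_k}$ over $\mathbb R^d$, and let $\sigma_{k+1}=\sigma_k^2/(2\sigma)$.

**Local convergence result**

The next theorem is the usual Newton estimate [7], in the form that the global algorithm needs.

**Theorem 1.** *Let $f\in\mathcal F(\Lambda L)$ and let $(x,\sigma)$ be ready. The minimum of $f$ on $B(x,4\sigma)$ is attained at a unique point $z$. This point belongs to $Z$ and satisfies $|z-x|\le\frac52\sigma$ and $\mu_z\ge7\kappa L\sigma$. Algorithm 1 is well defined, and*

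$$|x_k-z|\le\sigma_k=2\sigma\,2^{-2^k}\qquad(k\ge1).$$

*Two ready pairs $(x,\sigma)$ and $(x',\sigma')$ have the same point $z$ if and only if $|x-x'|\le3(\sigma+\sigma')$.*

PROOF. Take $L=1$. Lemma 2 gives $\nabla^2f\succeq7\kappa\sigma I$ on $B(x,4\sigma)$ and $|\nabla f(x_1)|\le\kappa\sigma^2$. If $|w-x_1|=\sigma/2$, then

$$\nabla f(w)\cdot(w-x_1)\ge\tfrac74\kappa\sigma^3-\tfrac12\kappa\sigma^3>0 .$$

So $f$ has a critical point $z$ in $B(x_1,\sigma/2)$. By strong convexity, $z$ is the unique minimizer on $B(x,4\sigma)$. This proves the claims about $z$ and the case $k=1$.

Suppose $|x_k-z|\le\sigma_k$, and put $q=q_{x_k,\sigma_k}$. Lemma 2, applied at $z$, gives $\nabla^2q\succeq6\kappa\sigma I$ and $|\nabla q(z)|\le\kappa\sigma_k^2$. Hence $|x_{k+1}-z|\le\sigma_k^2/(6\sigma)\le\sigma_{k+1}$.

If two ready pairs have the same point $z$, then $|x-x'|\le\frac52(\sigma+\sigma')$. Conversely, suppose $|x-x'|\le3(\sigma+\sigma')$ with $\sigma'\le\sigma$. Then $|z-z'|\le11\sigma$. If $z'\neq z$, (1) would give $|z-z'|\ge14\kappa\sigma/\Lambda\ge14\sigma$. □

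## 4. THE GLOBAL ALGORITHMS

The population contains individuals of two kinds.

- A *cell* $(x,\sigma)$ has the cube itself as its region.
- A *runner* is a state $(x_k,\sigma_k)$ of Algorithm 1 with $k\ge1$. Its region is $B(x_k,\sigma_k)$.

When an individual $(x,\sigma)$ is created, its surrogate $q$ is built at a cost of $D$ evaluations. Its *candidate* $y$ is a minimizer of $q$ over its region. Its *score* is $b=q(y)-\kappa L\sigma^3$. Ties are broken by a fixed rule.

ALGORITHM 2 (GLOBAL ALGORITHM).

1. Start with the single cell $\Omega$.
2. Select an individual $(x,\sigma)$ of lowest score. If $2\kappa L\sigma^3\le\varepsilon$, return its candidate.
3. Otherwise remove it, create its offspring as follows, and go to step 2.

   (a) A runner is replaced by its next state.

   (b) A cell that is not ready is split into its $2^d$ children.

   (c) A ready cell has no offspring if some cell $(x',\sigma')$ treated earlier in (c) satisfies $|x-x'|\le3(\sigma+\sigma')$. Otherwise it starts Algorithm 1 and is replaced by the runner $(x_1,\sigma_1)$.

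The accuracy $\varepsilon$ affects only the stopping time.

**Global convergence result**

**Assumption A.1.** *$f\in\mathcal F(L)$, and the infimum of $f$ over $\mathbb R^d$ is attained at some point of $\Omega$.*

**Theorem 2.** *For every $f\in\mathcal F(\Lambda L)$, Algorithm 2 stops and returns a point $y$ with $f(y)\le\min_\Omega f+\varepsilon$. Under A.1, its cost is at most*

$$C\,\tau(\Omega^+)+D\sum_{z\in Z,\ W_z\subset\Omega^+}\ell(z). \tag{3}$$

PROOF. Take $L=1$.

*Correctness.* By Lemma 2, a score $b$ is a lower bound for $f$ on the region, and $f(y)\le b+2\kappa\sigma^3$.

Each $w\in\Omega$ lies either in a current cell or in a cell removed in (c). In the second case, Theorem 1 gives a point $z$ with $f(z)\le f(w)$ that lies in the region of a current runner. The lowest score is therefore always at most $\min_\Omega f$, and the output is correct.

Only finitely many cells satisfy $2\kappa\sigma^3>\varepsilon$, and the same is true of the states of each run of Algorithm 1. So the algorithm stops.

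*Number of cells.* Assume A.1. An individual that reaches step 3 has $b\le f^*$ and $\varepsilon<2\kappa\sigma^3$. Its candidate therefore satisfies

$$\rho(y)^3\le4\kappa\sigma^3. \tag{4}$$

Consider a cell with $\sigma\le1/3$ that is split, and suppose that $\nabla^2q\succeq8\kappa\sigma I$. Since the cell is not ready, the unconstrained minimizer $y^\circ$ of $q$ lies outside $B(x,2\sigma)$. Thus $a=|y-y^\circ|>\sigma$. Let $w$ be the point of the segment $[y,y^\circ]$ at distance $\sigma$ from $y$. Then

$$q(y)-q(w)\ge4\kappa\sigma\big(a^2-(a-\sigma)^2\big)\ge4\kappa\sigma^3 .$$

This gives $f(w)\le q(y)-3\kappa\sigma^3<b\le f^*$, which is impossible.

Hence $\lambda_{\min}(\nabla^2q)<8\kappa\sigma$. By Lemma 2 and (4), the cell is flat. Lemma 1 now shows that at most $C\tau(\Omega^+)$ cells are split. Consequently at most $C\tau(\Omega^+)$ cells are created, and at most that many runs of Algorithm 1 are started.

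*Number of runners.* By Theorem 1 and rule (c), distinct runs have distinct limits. Consider a run started from $(x,\sigma)$, with limit $z$. We have $\sigma\le r_z$ and $|z-x|\le1$, so $W_z\subset\Omega^+$.

The region of state $k$ lies in $B(x,4\sigma)$, so its candidate satisfies $f(y)\ge f(z)$. If this state reaches step 3, then (4) gives $\rho(z)^3\le4\kappa\sigma_k^3$. It follows that

$$2^{2^k}\le2(4\kappa)^{1/3}\,r_z/\rho(z).$$

The run thus creates at most $\ell(z)+C$ runners. Each individual costs $D$ evaluations, and (3) follows. □

**Optimality**

An algorithm designed for one particular $f$ can jump directly to its minimizers. A lower bound on exploitation must therefore leave their positions slightly uncertain. No other uncertainty about the landscape is needed.

**Theorem 3.** *Let $f\in\mathcal F(L/2)$ satisfy A.1, and let $\varepsilon>0$. There is a family $\mathcal G$ of functions $f\circ\psi$, containing $f$, with the properties below. Each $\psi$ is a diffeomorphism that equals the identity outside $\Omega$, and $\psi-\mathrm{id}$ is $\frac15$-Lipschitz.*

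*(a) Every $g\in\mathcal G$ satisfies A.1. The cost of Algorithm 2 on $g$ is at most the bound (3) computed for $f$.*

*(b) Every reliable algorithm has expected cost at least $\frac9{10}\tau(\Omega)$ on $f$, and at least $c\,N(\Omega)$ on some $g\in\mathcal G$. Here $c>0$ is an absolute constant.*

The proof is in Section 5.2. The optimal cost on $\mathcal G$ thus lies between $cN(\Omega)$ and $CN(\Omega^+)$. The two boxes differ only by a boundary effect, as the following two cases show.

- Suppose $f$ has period $1/3$ in each coordinate. Then $\partial_1^2f$ vanishes within distance $1/6$ of each $z$, so $r_z\le1/6$. Every well then has a translate inside $\Omega$. Hence $N(\Omega^+)\le15^dN(\Omega)$, and the bounds match for every $\varepsilon$.
- Suppose $f\ge f^*+Lh^3$ on $\Omega^+\setminus\Omega$ and at the centre of every well that leaves $\Omega$, for some $0<h\le1$. A grid of $Ch^{-d}$ points covers $\Omega^+\setminus\Omega$ at resolution $h$. The extra wells have disjoint interiors and satisfy $\ell(z)\le(r_z/h)^d$. Hence $N(\Omega^+)\le N(\Omega)+Ch^{-d}$ for every $\varepsilon$.

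**Order 2 without parameters**

The algorithm of [2] needs neither a smoothness bound nor a search box. We remove both inputs by time sharing.

For $j\ge1$, *copy $j$* is Algorithm 2 applied to $x\mapsto f(2^j(2x-\mathbf 1))$ with smoothness bound $2^{4j+3}$. In other words, it searches $[-2^j,2^j]^d$ under the guess $L\le2^j$. It has no stopping rule, and it also evaluates each selected candidate.

The *exploration stream* performs the $i$-th evaluation of copy $j$ in increasing order of $j^2i$. Since $\sum_j j^{-2}<2$, this evaluation has rank at most $2j^2i$ in the stream.

Below, $X_n$ is the best point evaluated in generations $1,\dots,n$, and $f(X_0)=+\infty$.

ALGORITHM 3 (PARAMETER-FREE ALGORITHM). Choose any $Y_1$. For $n=1,2,\dots$:

1. Put $\sigma_n=2^{-2^n}$. Evaluate, in one batch, the points $Y_n+\sigma_nA$ and the next point of the exploration stream. Let $q_n=q_{Y_n,\sigma_n}$.
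2. If $\nabla^2q_n\succ0$ and $f(Y_n)\le f(X_{n-1})+2^{-n}$, take the *model step* $Y_{n+1}=\operatorname{argmin}q_n$.
3. Otherwise *reset*: $Y_{n+1}=X_n$.

Each generation uses $D+1$ evaluations. The next assumption is implied by the hypotheses of Theorem 2 of [2].

**Assumption A.2.** *The set $X^*$ of global minimizers is finite, nonempty and contained in $Z$. Moreover, $\operatorname{dist}(x,X^*)\to0$ as $f(x)\to f^*$.*

Under A.2, let $\mu=\min_{z\in X^*}\mu_z$. Choose $0<\gamma\le\min\big(1,\mu^3/(243\kappa^2L^2)\big)$ so small that $f(x)\le f^*+\gamma$ implies $\operatorname{dist}(x,X^*)\le\mu/(4\kappa L)$.

**Theorem 4.** *Let $f\in\mathcal F(L)$. Let $j\ge1$ be such that $2^j\ge L$ and $[-2^j,2^j]^d$ contains a global minimizer. Write $N_j(\varepsilon)$ for the quantity $N(\Omega^+)$ of the problem given to copy $j$.*

*(a) Algorithm 3 satisfies $f(X_n)-f^*\le\varepsilon$ for all $n\ge Cj^2N_j(\varepsilon)$.*

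*(b) Under A.2, there is $n_0\le C\big(j^2N_j(\gamma/4)+\log_2\frac{4+\mu}\gamma\big)$ such that*

$$\frac\mu3\operatorname{dist}(X_n,X^*)^2\le f(X_n)-f^*\le\gamma\,2^{-2^{\,n-n_0}}\qquad(n\ge n_0).$$

*(c) Order 2 is optimal. Consider any randomized algorithm that evaluates one batch of at most $\lambda$ points per generation. There is $g\in\mathcal F(1)$ satisfying A.2 on which its best points $X_n$ satisfy, almost surely,*

$$\limsup_{n\to\infty}\,2^{-n}\log\frac1{g(X_n)-g^*}<\infty .$$

The proof is in Section 5.3.

**Randomly perturbed landscapes**

For a constant function, $\tau(\Omega)$ is of order $(L/\varepsilon)^{d/3}$. A small random linear term removes this dependence on $\varepsilon$.

**Theorem 5.** *Let $f\in\mathcal F(L)$ and $0<s\le L$. Suppose that $f_v(x)=f(x)-v\cdot x$ satisfies A.1 for every $v\in V=[-s,s]^d$. If $v$ is uniform on $V$, the expected cost of Algorithm 2 on $f_v$ is at most*

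$$C\,(L/s)^{d/3}+D\operatorname{LL}(L/\varepsilon).$$

The proof is in Section 5.4. The first term cannot be improved in general. Take $f(x)=s|x-\frac12\mathbf 1|^2$ and $\varepsilon\le s$. For every $v$ we then have $\rho^3\le(d+1)s/L$ on $\Omega$. Theorem 3 gives a cost of at least $(L/s)^{d/3}/C$ for every reliable algorithm.

## 5. THE REMAINING PROOFS

### 5.1 Proof of Lemma 2

Let $T$ be the second-order Taylor polynomial of $f$ at $x$. By Taylor's formula, $f-T$ satisfies the three bounds with the constant $11\Lambda$.

The polynomial $w\mapsto(q-T)(x+\sigma w)$ has degree at most 2 and is bounded by $\Lambda L\sigma^3/6$ on $A$. The maximum absolute value on $A$ is a norm on such polynomials. So this polynomial and its first two derivatives are bounded by $C\Lambda L\sigma^3$ on $B(0,4)$. Rescale and add the two estimates. □

### 5.2 Proof of Theorem 3

Take $L=1$. The first lemma says where a reliable algorithm has to evaluate.

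**Lemma 3.** *Let $g$ satisfy A.1, let $x\in\Omega$, and compute $\rho$ from $g$. With probability at least $9/10$, a reliable algorithm run on $g$ evaluates a point at distance less than $\rho(x)/2$ from $x$.*

PROOF. Put $\tilde g(w)=g(w)-2\rho(x)^3\chi\big(2(w-x)/\rho(x)\big)$. Then $\tilde g\in\mathcal F(1+16\beta)=\mathcal F(\Lambda)$ and $\tilde g(x)\le g^*-2\varepsilon$. Outside the open ball in question, $\tilde g=g\ge g^*$. A successful run on $\tilde g$ must therefore enter this ball. With the same random choices, the runs on $g$ and $\tilde g$ choose the same points up to and including the first entry. □

**The exploration term.** Choose points $x_1,x_2,\dots$ in turn, where $x_i$ minimizes $\rho$ over the compact set

$$\{x\in\Omega:\ |x-x_k|\ge\rho(x)\text{ for all }k<i\}.$$

Since $\rho\ge\varepsilon^{1/3}$, this set becomes empty after finitely many steps. The chosen points then satisfy the covering condition, so there are at least $\tau(\Omega)$ of them.

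For $k<i$ we have $|x_i-x_k|\ge\rho(x_i)\ge\rho(x_k)$. The open balls of centre $x_i$ and radius $\rho(x_i)/2$ are thus disjoint. By Lemma 3, the expected cost on $f$ is at least $\frac9{10}\tau(\Omega)$.

**Deforming one well.** Fix $z\in Z$ and put $\mu=\mu_z$. Let $u$ be a unit vector with $\nabla^2f(z)u=\mu u$. With $\eta=1/(40\beta)$, define

$$h_0=\mu,\qquad a_k=\eta h_k^2/\mu,\qquad h_{k+1}=2^{-k-2}a_k .$$

The sequence $(h_k)$ decreases, and by induction

$$h_k=\mu\,\frac{2^{k+3}}\eta\Big(\frac\eta8\Big)^{2^k}\ge\mu\Big(\frac\eta8\Big)^{2^k}. \tag{5}$$

Given numbers $t_k\in[-a_k,a_k]$, put $z_0=z$, $z_{k+1}=z_k+t_ku$ and $B_k=B(z_k,h_k)$. Since $a_k+h_{k+1}\le2\eta h_k$, the ball $B_{k+1}$ lies in the interior of $B(z_k,h_k/2)$. For an integer $K\ge0$ define

$$\psi(w)=w-u\sum_{k<K}t_k\,\chi\Big(\frac{w-z_k}{h_k}\Big). \tag{6}$$

This map is the identity outside $B_0$. It is a translation near $z_K$, and $\psi(z_K)=z$. All shifts are along the weakest eigenvector $u$, which makes the next estimate independent of the other eigenvalues.

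**Lemma 4.** *The map $\psi-\mathrm{id}$ is $\frac15$-Lipschitz. If $f\in\mathcal F(1/2)$, then $g=f\circ\psi\in\mathcal F(1)$.*

PROOF. The shells $h_k/2\le|w-z_k|\le h_k$ are disjoint. Away from them, $\psi$ is locally a translation. It suffices to bound local Lipschitz constants on one shell.

Write $h=h_k$ and $\theta=1/40$. On the shell, $\psi(w)=z+(w-z_k)-\phi(w)u$, where $\phi(w)=t_k\chi((w-z_k)/h)$. We have

$$|\nabla\phi|\le\theta h/\mu\le\theta,\qquad\|\nabla^2\phi\|\le\theta/\mu,\qquad\|\nabla^3\phi\|\le\theta/(\mu h).$$

The first claim follows, and $\psi$ is therefore a diffeomorphism.

Put $H=\nabla^2f(\psi(w))$, $p=Hu$ and $\zeta=u\cdot\nabla f(\psi(w))$. The chain rule gives

$$\nabla^2g=H-p\nabla\phi^{T}-\nabla\phi\,p^{T}+(u\cdot p)\nabla\phi\nabla\phi^{T}-\zeta\nabla^2\phi .$$

The point $\psi(w)$ lies in $B(z,2h)$. On that ball $|\nabla^2f\,u|\le\mu+h\le2\mu$. Hence $|p|\le2\mu$ and $|\zeta|\le4\mu h$. As functions of $w$, both $H$ and $p$ have local Lipschitz constant at most $3/5$, and $\zeta$ has local Lipschitz constant at most $3\mu$.

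The five terms of $\nabla^2g$ thus have local Lipschitz constants at most $3/5$, $3\theta$, $3\theta$, $5\theta^2$ and $7\theta$. Their sum is less than 1. □

Now let the $t_k$ be independent and uniform on $[-a_k,a_k]$. The next lemma says that an algorithm discovers them essentially one at a time.

**Lemma 5.** *Suppose a run on $g$ is divided into successive stages. In each stage at most $\lambda$ points of $B_0$ are evaluated, all chosen before any of their values is seen. Let $m\ge0$. With probability at least $1-\lambda2^{-m-1}$, stage $n$ avoids $B_{n+m}$ for every $n\ge1$ with $n+m\le K$.*

PROOF. Fix $n$ and put $k=n+m$. Let $g'$ be obtained by deleting from (6) all terms of index at least $k-1$. The function $g'$ is independent of $t_{k-1}$, and it agrees with $g$ outside $B_{k-1}$.

Suppose that $n$ is the first stage to violate the conclusion. Then all values seen before choosing its points of $B_0$ come from outside $B_{k-1}$. These points are therefore the ones that the algorithm chooses when run on $g'$.

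Condition on all randomness except $t_{k-1}$. The points chosen on $g'$ are then fixed. Each lies within $h_k$ of $z_k=z_{k-1}+t_{k-1}u$ with probability at most $h_k/a_{k-1}=2^{-k-1}$. Sum over the points and over $n\geq1$. □

**The exploitation term.** Consider the points $z\in Z$ with $W_z\subset\Omega$ and $\ell(z)>0$. For each of them $r_z\le1/2$, so $r_z=\mu_z$ and $B_0=W_z$. Apply (1) with $L'=1/2$: these wells are disjoint, and each contains only one critical point. They are finite in number, because $r_z>2\varepsilon^{1/3}$.

In each of these wells apply (6), taking for $K=K_z$ the largest index with $h_K\ge\rho(z)$. Since $h_{K_z+1}<\rho(z)$, (5) gives

$$\ell(z)\le K_z+1+\log_2\log_2(8/\eta).$$

Thus $K_z+1\ge c'\ell(z)$ for an absolute constant $c'>0$.

Let $\mathcal G$ consist of the functions obtained for all admissible shifts in all these wells. Lemma 4 applies to each well separately, and the combined map $\psi$ sends $\Omega$ onto itself. So every $g\in\mathcal G$ satisfies A.1, with $g^*=f^*$.

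Draw all shifts independently. Fix one well, and condition on the shifts in the others. Let a stage end at each evaluation in $W_z$. By Lemma 5 with $\lambda=1$ and $m=0$, with probability at least $1/2$ none of the first $K_z$ evaluations in $W_z$ lies in $B_{K_z}$.

On the other hand, $g(z_{K_z})=f(z)$ and $h_{K_z}\ge\rho(z)$. By Lemma 3, the algorithm visits $B_{K_z}$ with probability at least $9/10$. So with probability at least $2/5$, it makes at least $K_z+1$ evaluations in $W_z$.

The wells are disjoint, so the cost averaged over $\mathcal G$ is at least $\frac25c'\sum_z\ell(z)$. Together with the bound on $f$ itself, this proves (b).

**Proof of (a).** Let $S$ realize $\tau(\Omega^+)$ for $f$, and let $g=f\circ\psi\in\mathcal G$. The map $\psi$ preserves $\Omega^+$, and $\psi^{-1}$ is $\frac54$-Lipschitz. So $\psi^{-1}(S)$ satisfies the hypothesis of Lemma 1 for $g$.

The nondegenerate local minimizers of $g$ are the points of $\psi^{-1}(Z)$. Near each of them $\psi$ is a translation, so the sum in (3) is the same for $g$ as for $f$. The proof of Theorem 2, used with the set $\psi^{-1}(S)$, gives (a). □

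### 5.3 Proof of Theorem 4

**(a)** Evaluating the selected candidates at most doubles the cost of a copy. By Theorem 2, copy $j$ evaluates an $\varepsilon$-optimal point among its first $CN_j(\varepsilon)$ evaluations. This evaluation has rank at most $2Cj^2N_j(\varepsilon)$ in the stream.

**(b)** Put $R=\mu/(4\kappa L)$. For $z\in X^*$ and $|x-z|\le R$, Taylor's formula gives

$$f(x)-f^*\ge\mu|x-z|^2/3. \tag{7}$$

Let $n_1$ be the least integer with $f(X_{n_1-1})\le f^*+\gamma/4$ and $2^{-n_1}\le\gamma/(4+\mu)$. For $n\ge n_1$ we have $\sigma_n\le\gamma/\mu$. Since $\sigma_n^2\le\gamma/\mu\le R^2$, we also have $\sigma_n\le R$. Define

$$E_n=\max\Big(\frac{f(Y_n)-f^*}{\gamma},\ \sigma_n\Big).$$

We claim that if $n\ge n_1$ and $E_n\le1$, then $\nabla^2q_n\succ0$ and a model step gives $E_{n+1}\le E_n^2$.

To prove this, choose $z\in X^*$ within distance $R$ of $Y_n$, and put $r=\max(\sigma_n,|Y_n-z|)$. By (7) and $\sigma_n\le\gamma/\mu$, we have $r^2\le3\gamma E_n/\mu$. Lemma 2 at $Y_n$ and Taylor's formula give

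$$\|\nabla^2q_n-\nabla^2f(z)\|\le\mu/2,\qquad G:=|\nabla q_n(z)|\le3\kappa Lr^2 .$$

It follows that $\nabla^2q_n\succeq\frac\mu2I$ and $\nabla^2f(z)\preceq2\nabla^2q_n$.

After a model step, the error is $\xi=Y_{n+1}-z=-(\nabla^2q_n)^{-1}\nabla q_n(z)$. It satisfies $|\xi|\le2G/\mu\le\mu/L$. Therefore

$$f(Y_{n+1})-f^*\le\xi^T\nabla^2q_n\,\xi+\frac\mu6|\xi|^2\le\frac{3G^2}\mu\le\frac{243\kappa^2L^2\gamma^2}{\mu^3}E_n^2\le\gamma E_n^2 .$$

Since $\sigma_{n+1}=\sigma_n^2$, the claim follows.

Consider generation $n_1$. A model step there requires $E_{n_1}\le1/2$, and a reset moves to a point with value at most $f^*+\gamma/4$. In both cases $E_{n_1+1}\le1/2$.

From then on, a reset does not increase $E_n$, because $f(X_n)\le f(Y_n)$. A reset is also always followed by a model step, because $f(Y_{n+1})=f(X_n)$. Hence $E_{n_1+1+2i}\le2^{-2^i}$ for all $i\ge0$.

Take $i=n_1+3$ and $n_0=3n_1+7$. Then $E_{n_0}\le2^{-n_0}$. Whenever $E_n\le2^{-n}$, the test in step 2 succeeds, and $E_{n+1}\le E_n^2\le2^{-n-1}$. So every generation from $n_0$ on takes a model step, and $E_n\le2^{-2^{n-n_0}}$.

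The displayed inequalities of (b) follow from $f(X_n)\le f(Y_n)$ and (7). The bound on $n_0$ follows from (a).

**(c)** Apply (6) to $f(x)=|x|^2/2$, with $z=0$ and $K=\infty$. The resulting $g$ is a locally uniform limit of functions in $\mathcal F(1)$ that agree outside the unit ball. By the Arzelà–Ascoli theorem, $g\in\mathcal F(1)$.

Let $z_\infty=\lim z_k$. We have $\psi(z_\infty)=0$, and $\psi-\mathrm{id}$ is $\frac15$-Lipschitz. Hence $g(z_\infty)=0$ and $g(x)\ge\frac8{25}|x-z_\infty|^2$, so $g$ satisfies A.2.

The proof of Lemma 5 applies unchanged with $K=\infty$ and with generations as stages. Letting $m\to\infty$ there, we see that almost surely there is an $m$ such that generation $n$ avoids $B_{n+m}$ for every $n$. The balls are nested and $z_\infty\in B(z_k,h_k/2)$ for all $k$. So $|X_n-z_\infty|\ge h_{n+m}/2$, and (5) shows that the upper limit in (c) is finite.

By Fubini's theorem, the same holds almost surely for some fixed choice of the shifts. □

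### 5.4 Proof of Theorem 5

Take $L=1$ and put $h_j=2^{-j}s^{1/3}$ for $j\geq 0$. For $j\ge1$ let

$$P_j(v)=\{x\in\Omega^+:\ f_v(x)-f_v^*\le8h_j^3\}.$$

Let $m_j(v)\ge1$ be the largest number of points of $P_j(v)$ with mutual distances at least $h_j$. This is an upper semicontinuous, hence measurable, function of $v$. For each $v$, fix a global minimizer $x^*\in\Omega$ of $f_v$.

**Reduction to the numbers $m_j$.** A grid of $Ch_0^{-d}$ points comes within $\rho(x)$ of every $x\in\Omega^+$ with $\rho(x)\ge h_0$. A point with $h_j\le\rho(x)<2h_j$ lies in $P_j(v)$. It is therefore within $h_j$ of any maximal $h_j$-separated subset of $P_j(v)$. Choose all these subsets to contain $x^*$. Then

$$\tau(\Omega^+)\le Ch_0^{-d}+\sum_{j\ge1}(m_j-1).$$

In the sum in (3), the point $x^*$ contributes at most $\operatorname{LL}(1/\varepsilon)$. Every other $z$ satisfies

$$\ell(z)\le(r_z/h_0)^d+\max\big(0,\log_2(h_0/\rho(z))\big).$$

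The first terms add up to at most $Ch_0^{-d}$, because the wells have disjoint interiors. The second term is at most $j$ when $h_j\le\rho(z)<2h_j$. If in addition $\ell(z)>0$, then $r_z>2h_j$. By (1), such a $z$ is at least $h_j$ away from every other critical point, including $x^*$. There are therefore at most $m_j-1$ such points.

By Theorem 2, the cost is at most

$$Cs^{-d/3}+D\operatorname{LL}(1/\varepsilon)+C\sum_{j\ge1}j\,(m_j-1). \tag{8}$$

**The mean of $m_j$.** The function $\Phi(v)=\max_{x\in\Omega^+}(v\cdot x-f(x))$ is convex on $\mathbb R^d$. Its subgradients lie in $\Omega^+$, and $\Phi(v)=-f_v^*$ on $V$. For $a>0$, let $J$ be its proximal map,

$$J(w)=\operatorname*{argmin}_{v'}\Big(\Phi(v')+\frac{|v'-w|^2}{2a}\Big).$$

The map $J$ is 1-Lipschitz, and $(w-J(w))/a$ is a subgradient of $\Phi$ at $J(w)$.

Write $h=h_j$. Let $x\in P_j(v)$ and $v'=J(v+ax)$. Then

$$\Phi(v')\ge\Phi(v)-8h^3+x\cdot(v'-v),\qquad\Phi(v)\ge\Phi(v')+\Big(x+\frac{v-v'}a\Big)\cdot(v-v').$$

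Adding these inequalities gives $|v-v'|^2\le8ah^3$. This step is Carlier's sharpened Fenchel–Young inequality [5].

It follows that $J$ maps the set $v+a\big(P_j(v)+B(0,h/2)\big)$ into $B(v,R)$, where $R=ah/2+\sqrt{8ah^3}$. This set has volume at least $m_j(v)\,\omega_d(ah/2)^d$, where $\omega_d$ is the volume of the unit ball.

Also, if $J(w)\in V+B(0,R)$, then $w\in V+B(0,R)+a\Omega^+$. Fubini's theorem now gives

$$\omega_d\Big(\frac{ah}2\Big)^d\int_Vm_j\,dv\le\int_V\operatorname{vol}J^{-1}(B(v,R))\,dv\le\omega_dR^d(2s+2R+5a)^d .$$

Equivalently,

$$\mathbb E\,m_j\le\Big(1+2\sqrt{8h/a}\Big)^d\Big(1+\frac Rs+\frac{5a}{2s}\Big)^d. \tag{9}$$

Recall that $h^3\le s\le1$. We choose $a$ in one of two ways.

- If $h\ge s$, take $a=s$. Then $R\le4s$, and (9) gives $\mathbb E\,m_j\le C(h/s)^{d/2}$.
- If $h<s$, take $a=s\theta$ with $\theta=(h/s)^{1/3}$. Then $h/a=\theta^2$ and $R\le4s\theta$, and (9) gives $\mathbb E\,m_j\le1+C(h/s)^{1/3}$.

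Since $h_j/s=2^{-j}s^{-2/3}$, both cases yield $\mathbb E(m_j-1)\le Cs^{-d/3}2^{-j/3}$. Taking expectations in (8) completes the proof. □

## 6. DISCUSSION AND CONCLUSIONS

For the smoothness class of [2], the costs of exploration and exploitation add up, and the balance between them needs no tuning. Selection by the lowest surrogate score achieves both, up to boundary terms and factors depending on the dimension.

For example, assume A.1 and A.2 with $k$ global minimizers. Each minimizer $z$ satisfies the covering condition for all points of $B(z,\mu/(3L))$, and elsewhere $f-f^*$ is bounded away from zero. So $\tau$ stays bounded as $\varepsilon\to0$. The certified cost is then at most $kD\log_2\log_2(1/\varepsilon)$ plus a constant depending on $f$ and $L$. In the setting of Theorem 3, when the $k$ wells lie in $\Omega$, the factor $k$ is necessary for certification. Without a certificate, Theorem 4 needs only $\log_2\log_2(1/\varepsilon)$ generations plus a constant.

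Theorem 5 gives a quantitative form to the familiar fact that nondegeneracy is generic. A smoothed analysis with random quadratic perturbations appears in [6].

Three points are not settled here. We have not found the optimal dependence on $d$: the coefficient of the doubly logarithmic terms lies between an absolute constant and $D$. We have not shown that the factor $j^2$ paid for unknown parameters is necessary. Finally, the upper and lower bounds use slightly different boxes, so landscapes that are nearly optimal on the boundary of the search box call for a separate analysis.
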